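\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\LA}{\mathcal{L}_{\mathsf{Ag}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\Fm}{\mathsf{Fm}}
\newcommand{\Th}{\mathsf{Th}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\Sem}[1]{\llbracket #1\rrbracket}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\title{The Limits of Strong Completeness for\\ Common Knowledge of Abstract Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

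\begin{document}
\maketitle

\begin{abstract}
Logics of common knowledge are usually made strongly complete by a rule with infinitely many premises. We show that this remedy fails for the abstract-group epistemic logic (AGEL) of Humml and Schr\"oder whenever the (countable) agent logic has a model with an agent whose properties are not fixed by any single description. Examples are propositional logic over infinitely many atoms and $\ALC$ with at least one role, over which AGEL is decidable. In this situation, no Borel or even $\bS^1_1$ set of rules that preserve validity in each model is strongly complete. This holds although we allow infinite sequents, countably many premises, and well-founded derivations of any countable length. The proof turns derivations into Borel separators of bounded rank. If one agent model realizes all agent types, the condition is exact: without such an agent, an $\omega$-rule suffices. For compact agent logics closed under disjoint unions, adding an `everyone knows' operator restores strong completeness.
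\end{abstract}

\section{Introduction}

Common knowledge is an infinitary notion, as it asserts all finite iterations of `everyone knows'. Logics of common knowledge therefore fail to be compact, and finite proofs do not yield all consequences of an infinite set of assumptions. The standard remedy is an \emph{$\omega$-rule}, which infers common knowledge from its finite approximations. The resulting calculus is \emph{strongly complete}, that is, it derives every consequence of every set of formulae \citep{RKV08}.

In \emph{abstract-group epistemic logic (AGEL)}, due to \citet{HS23}, the only modality is common knowledge $C_\psi$ among the agents that satisfy a description $\psi$ in a separate agent logic. For agent logics such as $\ALC$, Humml and Schr\"oder prove \textsc{ExpTime}-completeness, a bounded model property, and weak completeness of a Hilbert system $C5$. They also note that no \emph{finitary} system is strongly complete. One would expect an $\omega$-rule to close this gap. However, abstract groups support infinitary inferences of a different kind. Suppose that $\delta_0,\delta_1,\dots$ describe mutually exclusive professions, and that for each $n$, a fact $\phi$ is common knowledge among those outside profession $\delta_n$. Every chain `$a$ knows that $b$ knows that \dots' misses some profession, so
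\begin{equation}\label{eq:prof}
\{C_{\neg\delta_n}\phi\mid n\in\N\}\models C_\top\phi .
\end{equation}
Here, it is the group that varies from premise to premise, while the modal depth stays fixed.

We show that this phenomenon defeats infinitary calculi in a very wide sense. Throughout, languages are countable. Call an agent \emph{isolated} in her agent model if a single description fixes all her properties there. Our main result (Theorem~\ref{thm:main}) states that if some agent model has a non-isolated agent, then \emph{no sound $\bS^1_1$ calculus for AGEL is strongly complete}. Calculi operate on possibly infinite sequents of AGEL formulae, rules may have countably many premises, and soundness means that rules preserve validity in each model. The $\bS^1_1$ condition is met by every Borel set of rules, so there may be continuum many rule instances with non-computable side conditions. The hypothesis holds for propositional logic over infinitely many atoms and for $\ALC$ with at least one role, and a single world atom suffices.

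The proof has two steps. We first construct complete theories that look satisfiable as long as only finitely many groups are inspected, but whose actual satisfiability encodes ill-foundedness of trees. We then show that any derivation yields a Borel separator whose rank depends only on the calculus, however long the derivation is. Two completeness results, proved by standard methods, delimit the obstruction. If one agent model realizes all agent types and all its agents are isolated, then an $\omega$-rule is strongly complete, so we obtain a dichotomy (Corollary~\ref{cor:dich}). Moreover, over compact agent logics closed under disjoint unions, the \emph{extension} of AGEL with `everyone knows' has a strongly complete $\omega$-rule (Theorem~\ref{thm:E}).

\subsubsection*{Related Work}

Strong completeness of modal logics with countably many infinitary rules is well understood \citep{Goldblatt93,Segerberg94}; see \citet{BCL18} for an abstract account. The closest positive results are those of \citet{RKV08}, for propositional dynamic logic and ordinary common knowledge, and of \citet{TOD20}, who allow infinitely many named agents. \citet{HalpernShore04} prove weak completeness and decidability for infinite sets of agents, under assumptions on the groups involved. All these epistemic languages have modalities for individual agents, which AGEL in general lacks.

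On the negative side, \citet{Wolter00} shows that weak fragments of first-order common knowledge logic are not recursively axiomatizable, and \citet{Tanaka25} shows that a particular first-order calculus with $\omega$-rules is Kripke incomplete. Our result concerns a decidable propositional logic and a whole class of infinitary calculi. For AGEL, the only earlier obstruction to strong completeness that we know of is the failure of compactness mentioned above.

Our technique has two sources. That the closed sets in which a given Borel set is dense need not form a Borel family is known from the study of Effros spaces \citep{SaintRaymond78}; this is the idea behind our first step. (\citet{FarahMagidor18} similarly use descriptive complexity to exclude a simple omitting types criterion in continuous logic.) The second step adapts \emph{feasible interpolation} from proof complexity \citep{Krajicek97,Pudlak97}, with Borel rank in place of circuit size. A related correspondence between Borel separators and infinite two-party protocols is developed by \citet{Leach26}.

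\section{Abstract Groups and Infinitary Calculi}

We recall AGEL and fix our notion of calculus.

\paragraph*{Syntax}
The \emph{agent logic} $\LA$ provides a countable set of \emph{agent formulae}, closed under the Boolean connectives. We fix a countable set of \emph{world atoms} containing an atom $p$. The set $\Fm$ of \emph{formulae} is given by
\[
\phi,\chi::=\bot\mid q\mid\neg\phi\mid\phi\land\chi\mid C_\psi\phi
\qquad(q\text{ a world atom},\ \psi\in\LA).
\]
We put $P_\psi\phi=\neg C_\psi\neg\phi$.

\paragraph*{Semantics}
The agent logic comes with a non-empty class of \emph{agent models}. Each agent model $\A$ has a set of agents and assigns a subset $\Sem{\psi}_\A$ to each agent formula $\psi$, respecting the Boolean connectives. A \emph{model} $\M$ consists of an agent model $\A$, a set of worlds, a valuation of the world atoms, and an equivalence relation $\sim_a$ on worlds for each agent $a$. For a set $G$ of agents, $\sim_G$ is the reflexive-transitive closure of $\bigcup_{a\in G}\sim_a$, and $C_\psi$ is the box modality for $\sim_{\Sem{\psi}_\A}$.

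The \emph{theory} of a world is the set of formulae that it satisfies, and $\Th\subseteq 2^{\Fm}$ is the set of all theories of worlds in models. We write $\Gamma\models\phi$ if every member of $\Th$ that includes $\Gamma$ contains $\phi$.

\begin{definition}[Isolation]
The \emph{type} of an agent is the set of agent formulae she satisfies. An agent $a$ is \emph{isolated} in $\A$ if some agent formula $\hat a$ is satisfied in $\A$ by exactly the agents that have the type of $a$. An agent model is \emph{universal} if it realizes all types realized in any agent model.
\end{definition}

A universal model exists if $\LA$ is \emph{closed under disjoint unions}, meaning that the agents of any family of agent models can be placed side by side in one agent model without changing their types. We call $\LA$ \emph{compact} if a set of agent formulae is satisfied by some agent whenever each of its finite subsets is.

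\begin{example}\label{ex:agents}
\begin{enumerate}
\item An agent model with uncountably many types has a non-isolated agent, since there are only countably many formulae. Humml and Schr\"oder assume that agent atoms can be interpreted freely. Under this assumption (which we do not need), such a model exists whenever there are infinitely many agent atoms.
\item Let $\LA$ be compact, with a universal model $\A$. Then all agents of $\A$ are isolated iff there are only finitely many types. Indeed, if there were infinitely many types, all isolated, then the formulae $\neg\hat a$ would violate compactness. So $\ALC$ has non-isolated agents as soon as it has one role.
\item Let the only agent model have agents $0,1,2,\dots$, and let agent formulae be Boolean combinations of their names. Then all agents are isolated. If we add one agent without a name, then she is not isolated.
\end{enumerate}
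\end{example}

\paragraph*{Calculi}
A \emph{sequent} $\Gamma\Rightarrow\Delta$ is a pair of arbitrary sets of formulae. A set $\Theta\subseteq\Fm$ \emph{refutes} it if $\Gamma\subseteq\Theta$ and $\Delta\cap\Theta=\emptyset$. It \emph{holds} in a model if it is not refuted by the theory of any world of the model. A \emph{rule} consists of a finite or countably infinite list of sequents, its \emph{premises}, and one further sequent, its \emph{conclusion}. Sequents form the space $\mathsf{S}=2^\Fm\times2^\Fm$ with the product topology, so rules form the Polish space $(\coprod_{n\le\omega}\mathsf{S}^n)\times\mathsf{S}$. Recall that a subset of a Polish space is $\bS^1_1$ (or analytic) if it is the projection of a Borel subset of its product with another Polish space.

\begin{definition}[Calculus]\label{def:calc}
A \emph{calculus} is a set $\R$ of rules. It is \emph{sound} if for each of its rules, the conclusion holds in every model in which all premises hold. A \emph{derivation} is a sequence $(\rho_\nu)_{\nu\le\lambda}$ of rules from $\R$, for a countable ordinal $\lambda$, in which each premise of a rule is the conclusion of an earlier rule; it \emph{derives} the conclusion of $\rho_\lambda$. The calculus is \emph{strongly complete} if it derives $\Gamma\Rightarrow\phi$ whenever $\Gamma\models\phi$.
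\end{definition}

Countably many derivations can be concatenated, so the derivable sequents form the least set closed under $\R$.

\begin{example}\label{ex:hilbert}
A \emph{Hilbert rule} $\Phi/\phi$, with $\Phi$ possibly infinite, gives rise to the rules that infer $\Gamma\Rightarrow\phi$ from all $\Gamma\Rightarrow\chi$ with $\chi\in\Phi$, for arbitrary $\Gamma$. Together with the axioms $\Gamma\Rightarrow\phi$ for $\phi\in\Gamma$, any countable set of Hilbert rules thus becomes a Borel calculus. Further sound Borel sets of rules are given by weakening, cut, the deduction rule, the inferences~\eqref{eq:prof} for all sequences of mutually exclusive $\delta_n$, and strong necessitation, which infers $\{C_\psi\chi\mid\chi\in\Gamma\}\Rightarrow C_\psi\phi$ from $\Gamma\Rightarrow\phi$.
\end{example}

A \emph{tree} is a prefix-closed subset of $\N^*$. It is \emph{ill-founded} if it has an infinite branch. Trees form a closed subspace of $2^{\N^*}$. We write $\bS^0_\eta$, for countable $\eta\ge1$, for the additive classes of the Borel hierarchy, and use three classical facts \citep[Theorems 14.7, 22.4, 27.1]{Kechris95}.
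\begin{description}
\item[(D1)] Disjoint $\bS^1_1$ subsets of a Polish space are separated by a Borel set.
\item[(D2)] For each countable $\eta\ge 1$, some Borel subset of $2^\N$ is not $\bS^0_\eta$.
\item[(D3)] For each $\bS^1_1$ set $H\subseteq2^\N$ there is a continuous map $z\mapsto T(z)$ from $2^\N$ to trees such that $z\in H$ iff $T(z)$ is ill-founded.
\end{description}

\section{Incompleteness}

Throughout this section, we \emph{fix an agent model $\A$ and an agent $e$ that is not isolated in $\A$}. Proofs not given in full here are in the appendix.

\subsection{Satisfiability: Reduction from Ill-Foundedness}

We begin by approximating $e$ with agents from mutually exclusive groups.

\begin{lemma}\label{lem:agents}
There are agents $d_0,d_1,\dots$ of $\A$ and agent formulae $\delta_0,\delta_1,\dots$ such that
\begin{enumerate}
\item $\delta_n$ is satisfied by $d_n$ but not by $e$;
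\item no agent of any agent model satisfies $\delta_n\land\delta_l$ for $n\neq l$;
\item each agent formula has the same truth value at $e$ as at all but finitely many $d_n$.
\end{enumerate}
\end{lemma}

We divide these agents into three kinds, putting
\[
(b,\beta)=(d_0,\delta_0),\qquad
(a_t,\alpha_t)=(d_{2t},\delta_{2t})\quad(t\ge1),\qquad
(c_k,\gamma_k)=(d_{2k+1},\delta_{2k+1})\quad(k\ge0).
\]
A formula \emph{has level} $m\ge1$ if each index of a modality in it takes one and the same truth value at $e$, at all $a_t$ with $t>m$, and at all $c_k$ with $k\ge m+2$. Every formula has all sufficiently large levels.

For $1\le m\le\omega$, let $[m]=\{t\in\N\mid 1\le t\le m\}$. A \emph{labelling of length $m$} is a map $x\colon[m]\to\N$ with $1\le x(t)\le t+1$ for all $t$. It is \emph{proper} if all sets $x^{-1}(k)$ are finite. We write $x|_m$ for restriction to $[m]$, and extend this notation to sets of labellings.

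\begin{definition}[Team models]
Let $D$ be a set of proper labellings of length $m\le\omega$. The model $\M_m(D)$ has agent model $\A$. Its worlds are a \emph{root} $r$ and all quadruples $(x,u,v,i)$ where $x\in D$, $u$ is a finite subset of $[m]$, the \emph{flag} $v$ is either $*$ or a natural number $\le m+2$, and $i\in\{0,1\}$. A quadruple is \emph{$k$-marked} if $v=k$ and $u=x^{-1}(k)$. The atom $p$ holds exactly at the quadruples with $i=1$; other atoms hold nowhere. The relation $\sim_b$ is universal. Apart from that, distinct worlds are related only if both are quadruples, and then
\begin{itemize}
\item by $\sim_{a_t}$ iff they differ only in whether $t\in u$;
\item by $\sim_e$ iff they differ only in $v$;
\item by $\sim_{c_k}$ iff they are $k$-marked and differ only in $i$.
\end{itemize}
All remaining agents have the identity relation.
\end{definition}

One may think of the $a_t$ as children whom $x$ divides into finite teams, and of $u$ as the set of muddy children. A formula of level $m$ cannot separate the children beyond $m$ from $e$, so their contribution can be absorbed into the flag. Formally, for finite $m$ we put $f_m(r)=r$ and $f_m(x,u,v,i)=(x|_m,u\cap[m],v',i)$, where
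\[
v'=\begin{cases}
\min(v,m+2)&\text{if }v\ne *\text{ and }u\setminus[m]=x^{-1}(v)\setminus[m],\\
{*}&\text{otherwise.}
\end{cases}
\]

\begin{lemma}[Projection Lemma]\label{lem:proj}
Let $1\le m<n\le\omega$, and let $D$ be a set of proper labellings of length $n$. For all worlds $w$ of $\M_n(D)$ and all $\phi$ of level $m$,
\[
\M_n(D),w\models\phi\quad\text{iff}\quad\M_m(D|_m),f_m(w)\models\phi .
\]
\end{lemma}

Next, we let labellings record searches for an infinite branch. A \emph{walk} of length $m\le\omega$ for a tree $T$ is a sequence $(s_t)_{t\in[m]}$ in $\N^*$ in which $s_1$ is empty and each $s_{t+1}$ arises from $s_t$ by one of three moves:
\begin{itemize}
\item a \emph{restart} returns to the empty sequence;
\item a \emph{side step}, allowed if $s_t$ is non-empty, increases the last entry by one;
\item a \emph{descent}, allowed if $s_t\in T$, appends the entry $0$.
\end{itemize}
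For $j\in\{1,2\}$, the \emph{$j$-profile} of the walk is the labelling $x(t)=|s_t|+j$; note that $x(1)=j$. Let $W^j_m(T)$ be the set of $j$-profiles of walks of length $m$ for $T$. For finite $m$, this set is finite and non-empty, and depends only on the intersection of $T$ with a fixed finite subset of $\N^*$. Since restarts are always allowed, $W^j_n(T)|_m=W^j_m(T)$ for $m<n\le\omega$.

A \emph{$j$-witness} for $T$ is a sequence $\bar x=(x_l)_{l\in\N}$ of proper members of $W^j_\omega(T)$ such that $\{x_l|_m\mid l\in\N\}=W^j_m(T)$ for all finite $m$. We also write $\bar x$ for the set of the $x_l$.

\begin{lemma}\label{lem:walk}
Let $T$ be a tree and $j\in\{1,2\}$.
\begin{enumerate}
\item A labelling $x$ of length $\omega$ is in $W^j_\omega(T)$ if $x|_m\in W^j_m(T)$ for all finite $m$.
\item $T$ is ill-founded iff $W^j_\omega(T)$ has a proper member iff $T$ has a $j$-witness.
\end{enumerate}
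\end{lemma}

For a pair $\TT=(T_1,T_2)$ of trees and finite $m$, we abbreviate
\[
\M_m(\TT)=\M_m\big(W^1_m(T_1)\cup W^2_m(T_2)\big),
\]
and we define
\[
\Gamma_\TT=\{\phi\mid \M_m(\TT),r\models\phi\text{ where $m$ is a level of }\phi\}.
\]
By Lemma~\ref{lem:proj}, the choice of level is immaterial. Hence $\Gamma_\TT$ contains exactly one of $\phi$ and $\neg\phi$ for each $\phi$, and every subset of $\Gamma_\TT$ that mentions only finitely many groups has a finite model. Moreover, the map $\TT\mapsto\Gamma_\TT$ is continuous.

\begin{lemma}[Reduction Lemma]\label{lem:red}
The set $\Gamma_\TT$ is satisfiable iff both $T_1$ and $T_2$ are ill-founded.
\end{lemma}

\begin{proof}[Proof sketch]
Witnesses $\bar x,\bar y$ for the two trees yield the model $\M_\omega(\bar x\cup\bar y)$. Conversely, any model of $\Gamma_\TT$ has, for each $j$, a world that describes some $x\in W^j_\omega(T_j)$. From this world, a $k$-marked world is reachable without $\beta$-agents, but only by using an $\alpha_t$-agent for every $t\in x^{-1}(k)$. Paths are finite, so as in~\eqref{eq:prof}, $x$ must be proper.
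\end{proof}

By (D2) and (D3), the set of ill-founded trees is not Borel. It is the preimage of $\Th$ under the continuous map $T\mapsto\Gamma_{(T,T)}$, so we obtain

\begin{corollary}\label{cor:nonborel}
If some agent model has a non-isolated agent, then $\Th$ is not Borel.
\end{corollary}

\subsection{Derivability: Extraction of Borel Separators}

Corollary~\ref{cor:nonborel} does not by itself exclude a calculus: with infinite sequents and transfinite derivations, a Borel set of rules may generate a non-Borel set of derivable sequents. We therefore exploit that a model of $\Gamma_\TT$ has two halves, which can be chosen independently.

\begin{lemma}[Interpolation Lemma]\label{lem:int}
For every sound $\bS^1_1$ calculus $\R$, there is a countable ordinal $\eta\ge 1$ with the following property. Whenever $\R$ derives $\Psi\Rightarrow\bot$, there is a $\bS^0_\eta$ set $S$ of pairs of trees such that for all $\TT$ with $\Psi\subseteq\Gamma_\TT$,
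\begin{enumerate}
\item if $T_1$ is ill-founded, then $\TT\in S$;
\item if $T_2$ is ill-founded, then $\TT\notin S$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
A witness for $T_j$ determines the theories of the worlds in its half of a model, even if the other half does not exist. Each half refutes some first sequent of the derivation. By soundness, if one half refutes the conclusion of a rule but none of its premises, then every choice of the other half refutes a premise. By (D1), this yields a Borel test for each rule and each half, of a rank that is uniform over $\R$. The set $S$ asks which half's test succeeds first. This raises the rank by one, regardless of the length of the derivation.
\end{proof}

\begin{theorem}[Incompleteness]\label{thm:main}
Suppose that some agent model has a non-isolated agent. Then for every sound $\bS^1_1$ calculus $\R$, there is an unsatisfiable set $\Psi$ of formulae such that $\R$ does not derive $\Psi\Rightarrow\bot$. In particular, $\R$ is not strongly complete.
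\end{theorem}

\begin{proof}
Take $\eta$ as in Lemma~\ref{lem:int}, and by (D2) a Borel set $H\subseteq2^\N$ that is not $\bS^0_\eta$. Applying (D3) to $H$ and to its complement, we obtain a continuous map $z\mapsto\TT(z)=(T_1(z),T_2(z))$ such that $T_1(z)$ is ill-founded iff $z\in H$, and $T_2(z)$ is ill-founded iff $z\notin H$. Put
\[
\Psi=\textstyle\bigcap_{z\in2^\N}\Gamma_{\TT(z)}.
\]
To see that $\Psi$ is unsatisfiable, let $w$ be any world of any model. By Lemma~\ref{lem:red}, each $\Gamma_{\TT(z)}$ is unsatisfiable, and thus contains a formula $\phi_z$ that is false at $w$. The open sets $\{z'\mid\phi_z\in\Gamma_{\TT(z')}\}$ cover the compact space $2^\N$, so finitely many of them do. The disjunction of the corresponding $\phi_z$ belongs to $\Psi$ and is false at $w$.

If $\R$ derived $\Psi\Rightarrow\bot$, then Lemma~\ref{lem:int} would give a $\bS^0_\eta$ set $S$ with $H=\{z\mid\TT(z)\in S\}$. By continuity, $H$ would be $\bS^0_\eta$, a contradiction.
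\end{proof}

\begin{remark}\label{rem:scope}
Some condition on $\R$ is necessary, as one could take all valid sequents as axioms. Over propositional logic or $\ALC$, this trivial calculus is the complement of a $\bS^1_1$ set, since invalid sequents have countable countermodels and satisfaction in countable models is Borel. So $\bS^1_1$ cannot be replaced with $\boldsymbol{\Pi}^1_1$ in Theorem~\ref{thm:main}.

Uniform substitution for world atoms is not sound in the sense of Definition~\ref{def:calc}, but allowing it does not help. Closing the rules of a calculus under substitution preserves soundness and the $\bS^1_1$ property, and makes the substitution rule admissible.
\end{remark}

\section{Completeness and Mutual Knowledge}

We now show that the obstruction disappears if single epistemic steps can be expressed. The system $C5$ of \citet{HS23} consists of propositional reasoning, the $S5$ axioms $(K)$, $(T)$, $(4)$, $(5)$ and necessitation for each $C_\psi$, and
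\begin{align*}
&(\bot)&&\phi\to C_\bot\phi\\
&(\mathit{AM})&&C_\psi\phi\to C_\chi\phi\qquad\text{if $\chi\to\psi$ is valid in $\LA$}\\
&(\mathit{Ind})&&C_{\psi\lor\chi}(\phi\to(C_\psi\phi\land C_\chi\phi))\to(\phi\to C_{\psi\lor\chi}\phi).
\end{align*}
All its theorems are valid.

Let $\Lambda$ be a normal multimodal logic in a countable language, such as the set of theorems of $C5$, and let $\Omega$ be a countable set of Hilbert rules. The system $\Lambda+\Omega$ has the members of $\Lambda$ as axioms, modus ponens, and all rules obtained from members of $\Omega$ by finitely often prefixing all premises and the conclusion with the same box, or with the same antecedent `$\theta\to$'. This is a countable set of Hilbert rules, hence a Borel calculus by Example~\ref{ex:hilbert}. It is sound if the members of $\Lambda$ are valid and the rules in $\Omega$ preserve truth at every world, since prefixing retains the latter property.

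We write $\Gamma\vdash\phi$ if $\phi$ lies in the closure of $\Gamma$ under these axioms and rules. A set is \emph{saturated} if it is closed under them and contains exactly one of $\phi,\neg\phi$ for each $\phi$. For a box $\Box$, put $\Box^{-1}\Delta=\{\phi\mid\Box\phi\in\Delta\}$. The following is standard \citep{Goldblatt93,Segerberg94}.

\begin{lemma}[Saturation Lemma]\label{lem:sat}
\begin{enumerate}
\item If $\Gamma\nvdash\phi$, then some saturated set includes $\Gamma$ and omits $\phi$.
\item If $\Delta$ is saturated and $\Box\phi\notin\Delta$, then some saturated set includes $\Box^{-1}\Delta$ and omits $\phi$.
\end{enumerate}
\end{lemma}

Given a universal agent model $\A$ whose agents are all isolated, let $\Omega_\A$ consist of the rules
\[
\frac{C_{\hat a_1}\cdots C_{\hat a_n}\phi\quad\text{for all }n\ge0\text{ and }a_1,\dots,a_n\in\Sem{\psi}_\A}{C_\psi\phi}.
\]

\begin{theorem}[Completeness for isolated agents]\label{thm:iso}
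If $\A$ is universal and all its agents are isolated, then $C5+\Omega_\A$ is sound and strongly complete, and $\Th$ is a $G_\delta$ set.
\end{theorem}

Together with Corollary~\ref{cor:nonborel} and Theorem~\ref{thm:main}, this gives

\begin{corollary}[Dichotomy]\label{cor:dich}
If $\LA$ has a universal model $\A$, then the following are equivalent.
\begin{enumerate}
\item All agents of $\A$ are isolated.
\item Some countable set of Hilbert rules is sound and strongly complete for AGEL.
\item Some $\bS^1_1$ calculus is sound and strongly complete for AGEL.
\item $\Th$ is Borel.
\end{enumerate}
If $\LA$ is moreover compact, then they hold iff there are only finitely many agent types.
\end{corollary}

Finally, we extend the language with \emph{mutual knowledge} $E_\psi$, read `everyone satisfying $\psi$ knows'. This is the box modality for the reflexive closure of $\bigcup_{a\in\Sem{\psi}_\A}\sim_a$. Let $C5E$ extend $C5$, taken over the larger language, with $(K)$, $(T)$, $(\bot)$, $(\mathit{AM})$ and necessitation for $E$, and with the axioms
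\[
\neg\phi\to E_\psi\neg E_\psi\phi,\qquad
E_\psi\phi\land E_\chi\phi\to E_{\psi\lor\chi}\phi,\qquad
C_\psi\phi\to E_\psi\phi .
\]
Let $\Omega_E$ consist of the usual $\omega$-rules $\{E_\psi^n\phi\mid n\ge0\}/C_\psi\phi$.

\begin{theorem}[Completeness with mutual knowledge]\label{thm:E}
If $\LA$ is compact and closed under disjoint unions, then $C5E+\Omega_E$ is sound and strongly complete for AGEL extended with $E$.
\end{theorem}

Over $\ALC$ with at least one role, every AGEL consequence thus has a derivation that passes through mutual knowledge. By Theorem~\ref{thm:main}, no sound $\bS^1_1$ set of rules in the original language can replace this detour.

\section{Conclusions}

For countable agent logics with a universal model, we have determined when the weak completeness theorem for AGEL has a strong counterpart given by a sound $\bS^1_1$ calculus: precisely when all agents are isolated. One agent without a name among infinitely many named ones is enough to rule out all such calculi. The lower bound concerns well-founded derivations of sequents of AGEL formulae. We leave open whether it extends to hypersequents or nested sequents with infinite components, where a single line can relate the two halves of our models. It also remains to classify the non-compact agent logics for which mutual knowledge restores strong completeness.

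\begin{thebibliography}{99}

\bibitem[B\'ilkov\'a et~al.(2018)]{BCL18}
B\'ilkov\'a, M.; Cintula, P.; and L\'avi\v{c}ka, T. 2018.
Lindenbaum and Pair Extension Lemma in Infinitary Logics.
In \emph{Logic, Language, Information, and Computation, WoLLIC 2018}. Springer.

\bibitem[Farah and Magidor(2018)]{FarahMagidor18}
Farah, I.; and Magidor, M. 2018.
Omitting Types in Logic of Metric Structures.
\emph{J.\ Math.\ Log.}, 18(2).

\bibitem[Goldblatt(1993)]{Goldblatt93}
Goldblatt, R. 1993.
\emph{Mathematics of Modality}. CSLI Publications.

\bibitem[Halpern and Shore(2004)]{HalpernShore04}
Halpern, J.~Y.; and Shore, R.~A. 2004.
Reasoning about Common Knowledge with Infinitely Many Agents.
\emph{Inf.\ Comput.}, 191(1): 1--40.

\bibitem[Humml and Schr\"oder(2023)]{HS23}
Humml, M.; and Schr\"oder, L. 2023.
Common Knowledge of Abstract Groups.
In \emph{AAAI 2023}. arXiv:2211.16284.

\bibitem[Kechris(1995)]{Kechris95}
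Kechris, A.~S. 1995.
\emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Kraj\'i\v{c}ek(1997)]{Krajicek97}
Kraj\'i\v{c}ek, J. 1997.
Interpolation Theorems, Lower Bounds for Proof Systems, and Independence Results for Bounded Arithmetic.
\emph{J.\ Symb.\ Log.}, 62(2): 457--486.

\bibitem[Leach(2026)]{Leach26}
Leach, E. 2026.
Infinite Communication Complexity and KW Games. arXiv:2609.00633.

\bibitem[Pudl\'ak(1997)]{Pudlak97}
Pudl\'ak, P. 1997.
Lower Bounds for Resolution and Cutting Plane Proofs and Monotone Computations.
\emph{J.\ Symb.\ Log.}, 62(3): 981--998.

\bibitem[Renardel de Lavalette et~al.(2008)]{RKV08}
Renardel de Lavalette, G.; Kooi, B.; and Verbrugge, R. 2008.
Strong Completeness and Limited Canonicity for PDL.
\emph{J.\ Log.\ Lang.\ Inf.}, 17(1): 69--87.

\bibitem[Saint Raymond(1978)]{SaintRaymond78}
Saint Raymond, J. 1978.
La structure bor\'elienne d'Effros est-elle standard?
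\emph{Fund.\ Math.}, 100: 201--210.

\bibitem[Segerberg(1994)]{Segerberg94}
Segerberg, K. 1994.
A Model Existence Theorem in Infinitary Propositional Modal Logic.
\emph{J.\ Philos.\ Log.}, 23: 337--367.

\bibitem[Tanaka(2025)]{Tanaka25}
Tanaka, Y. 2025.
Neighborhood and Algebraic Models for Predicate Modal Logics with $\omega$-Rules. arXiv:2511.10966.

\bibitem[Tomovi\'c et~al.(2020)]{TOD20}
Tomovi\'c, S.; Ognjanovi\'c, Z.; and Doder, D. 2020.
A First-Order Logic for Reasoning about Knowledge and Probability.
\emph{ACM Trans.\ Comput.\ Log.}, 21(2). arXiv:1901.06886.

\bibitem[Wolter(2000)]{Wolter00}
Wolter, F. 2000.
First Order Common Knowledge Logics.
\emph{Stud.\ Log.}, 65(2): 249--271.

\end{thebibliography}

\appendix
\section{Omitted Details and Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:agents}]
Enumerate the type of $e$ as $\theta_0,\theta_1,\dots$. We define formulae $\psi_n$ satisfied by $e$, starting with $\psi_0=\top$. As $e$ is not isolated, some agent $d_n$ of $\A$ satisfies $\psi_n$ and has a different type from $e$. Pick $\chi_n$ true at $e$ and false at $d_n$, and put
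\[
\psi_{n+1}=\psi_n\land\chi_n\land\theta_n,\qquad \delta_n=\psi_n\land\neg\psi_{n+1}.
\]
Claim~1 is immediate. For $l>n$, the formula $\delta_l$ propositionally entails $\psi_{n+1}$. This gives Claim~2. It also shows that $d_l$ satisfies $\theta_n$ for all $l>n$, which gives Claim~3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj} (Projection Lemma)]
Write $f=f_m$ and $k'=\min(k,m+2)$. Since $x(t)\le m+1$ for $t\le m$, we have $(x|_m)^{-1}(k')=x^{-1}(k)\cap[m]$ for all $k\in\N$. Splitting the equation $u=x^{-1}(k)$ into its parts inside and outside $[m]$, we obtain
\begin{equation}\label{eq:mark}
f(w)\text{ is $l$-marked}\quad\text{iff}\quad w\text{ is $k$-marked for some $k$ with }k'=l .
\end{equation}
Call the following sets of agents \emph{blocks}:
\[
\{a_t\}\ (t\le m),\qquad\{c_k\}\ (k\le m+1),\qquad\{c_k\mid k\ge m+2\},\qquad\{e\}\cup\{a_t\mid t>m\},\qquad\{b\}.
\]
We claim that for each block $G$ and each world $w$, the map $f$ sends the $\sim_G$-class of $w$ onto the $\sim_G$-class of $f(w)$. For $G\neq\{b\}$, the root forms a class of its own, so in these cases let $w=(x,u,v,i)$.

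\emph{Case $G=\{a_t\}$, $t\le m$.} In both models, a class consists of a quadruple and the result of toggling membership of $t$ in $u$. Toggling commutes with $f$, since it leaves $u\setminus[m]$ unchanged.

\emph{Case $G=\{c_k\}$, $k\le m+1$, or $G=\{c_k\mid k\ge m+2\}$.} In both models, the class of a quadruple consists of itself and the result of toggling $i$ if it is $k$-marked for some $c_k\in G$, and is a singleton otherwise. By~\eqref{eq:mark}, the same alternative applies to $w$ and $f(w)$, and toggling $i$ commutes with $f$.

\emph{Case $G=\{e\}\cup\{a_t\mid t>m\}$.} The class of $w$ consists of all worlds $(x,u_1,v_1,i)$ with $u_1\cap[m]=u\cap[m]$. The class of $f(w)$ consists of all worlds $(x|_m,u\cap[m],v_2,i)$. So $f$ maps the former into the latter. The flag $v_2=*$ is attained by taking $v_1=*$. A flag $v_2=k\le m+2$ is attained by taking $v_1=k$ and
\[
u_1=(u\cap[m])\cup(x^{-1}(k)\setminus[m]),
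\]
which is finite because $x$ is proper.

\emph{Case $G=\{b\}$.} We need that $f$ is surjective. Every quadruple of $\M_m(D|_m)$ has the form $(x|_m,u,v,i)$ with $x\in D$. It is $\sim_e$-related to $f(x,u,*,i)$, and hence lies in the image of $f$ by the previous case.

Thus $\sim_G$-steps can be both projected and lifted along $f$. By induction on the length of paths, the claim extends to unions of blocks. If $\psi$ is an index in a formula of level $m$, then $\Sem{\psi}_\A$ is a union of blocks together with agents that have the identity relation in both models. So $f$ is a bounded morphism for $\sim_{\Sem{\psi}_\A}$. It also preserves the truth values of atoms, and the lemma follows by induction on $\phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
\emph{1.} A $j$-profile determines its walk: a move is a restart if the new length is $0$, a side step if the length is positive and unchanged, and a descent if the length grows. So the walks with profiles $x|_m$ extend each other, and their union is a walk with profile $x$.

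\emph{2.} Let $T$ have an infinite branch $g\in\N^\N$. Continue any finite walk by a restart, and then for $l=0,1,\dots$ by one descent followed by $g(l)$ side steps. All descents start from prefixes of $g$ and are thus allowed. Each length occurs finitely often, so the profile is proper. Doing this for each of the countably many finite walks yields a $j$-witness. A $j$-witness trivially provides a proper member of $W^j_\omega(T)$.

Finally, let $(s_t)$ be an infinite walk with proper profile. Then $|s_t|\to\infty$, so there are finitely many restarts and infinitely many descents. Let $t_0<t_1<\dots$ be the times after all restarts at which a descent is made. Then $s_{t_l}\in T$, and $s_{t_{l+1}}$ extends $s_{t_l}$ by one entry. So $T$ is ill-founded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red} (Reduction Lemma)]
\emph{`If':} By Lemma~\ref{lem:walk}, there are a $1$-witness $\bar x$ for $T_1$ and a $2$-witness $\bar y$ for $T_2$. Then $(\bar x\cup\bar y)|_m=W^1_m(T_1)\cup W^2_m(T_2)$ for all finite $m$. By Lemma~\ref{lem:proj}, the root of $\M_\omega(\bar x\cup\bar y)$ has theory $\Gamma_\TT$.

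\emph{`Only if':} Fix $j\in\{1,2\}$, and define
\[
\mu_k=P_{\gamma_k}p\land P_{\gamma_k}\neg p,\qquad
\xi_{t,k}=C_{\neg\beta\land\neg\alpha_t}\neg\mu_k,\qquad
h=\mu_0\land\xi_{1,j}.
\]
We first evaluate these formulae in $\M_n(\TT)$, for finite $n$. Among $e,d_0,d_1,\dots$, only $c_k$ satisfies $\gamma_k$, so $\mu_k$ holds exactly at the $k$-marked worlds. Consider a $0$-marked world, which necessarily has the form $w=(x,\emptyset,0,i)$, and let $t\le n$ and $k\le n+2$.

From $w$, the agents $a_s$ with $s\in x^{-1}(k)$ and the agent $e$ lead to a $k$-marked world. Hence $w$ satisfies $P_{\neg\beta}\mu_k$, and if $x(t)\ne k$, then $w$ falsifies $\xi_{t,k}$. On the other hand, a path from $w$ that avoids $b$ and $a_t$ keeps $x$ fixed and keeps $t$ out of the second component. If $x(t)=k$, then it reaches no $k$-marked world. So $w$ satisfies $\xi_{t,k}$ iff $x(t)=k$.

In particular, $h$ holds exactly at the $0$-marked worlds with $x\in W^j_n(T_j)$. Each of the formulae
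\[
P_\top h,\qquad
C_\top(h\to P_{\neg\beta}\mu_k)\quad(k\ge0),\qquad
C_\top\Big(h\to\bigvee_{y\in W^j_m(T_j)}\ \bigwedge_{t\in[m]}\xi_{t,y(t)}\Big)\quad(m\ge1)
\]
is therefore true at the root of $\M_n(\TT)$ for all large $n$, and so belongs to $\Gamma_\TT$.

Now let $\Gamma_\TT$ be satisfied in an arbitrary model, over an arbitrary agent model. Then some world $w$ of this model satisfies the consequents of all the displayed implications. Consider the finite $j$-profiles $y$ for $T_j$ such that $w$ satisfies $\xi_{t,y(t)}$ for all $t$ in the domain of $y$. They are closed under restriction, and for each length there are finitely many of them and at least one. By K\"onig's lemma and Lemma~\ref{lem:walk}.1, there is $x\in W^j_\omega(T_j)$ such that $w$ satisfies $\xi_{t,x(t)}$ for all $t\ge1$.

Fix $k$. Since $w$ satisfies $P_{\neg\beta}\mu_k$, there is a finite path from $w$ to a world satisfying $\mu_k$, with each step made by one agent satisfying $\neg\beta$. For each $t\in x^{-1}(k)$, the world $w$ satisfies $\xi_{t,k}$, so one of these finitely many agents satisfies $\alpha_t$. No agent satisfies two of the $\alpha_t$, so $x^{-1}(k)$ is finite. Thus $x$ is proper, and $T_j$ is ill-founded by Lemma~\ref{lem:walk}.2.
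\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:int} (Interpolation Lemma)]
A \emph{$j$-half} is a pair $(\TT,\bar x)$ where $\TT=(T_1,T_2)$ is a pair of trees and $\bar x$ is a $j$-witness for $T_j$. Nothing is assumed about the other tree. For each world $w$ of $\M_\omega(\bar x)$, the image $f_m(w)$ is a world of $\M_m(\TT)$, so we can define
\[
\Gamma_\TT(w)=\{\phi\mid\M_m(\TT),f_m(w)\models\phi\text{ where $m$ is the least level of }\phi\}.
\]
Note that $\Gamma_\TT(r)=\Gamma_\TT$. The half \emph{refutes} a sequent if one of these sets $\Gamma_\TT(w)$ does.

\smallskip\noindent\emph{Step 1: Joining halves.}
Let $(\TT,\bar x)$ be a $1$-half and $(\TT,\bar y)$ a $2$-half. The worlds of $\M_\omega(\bar x\cup\bar y)$ are those of $\M_\omega(\bar x)$ and those of $\M_\omega(\bar y)$. By Lemma~\ref{lem:proj}, the theory of such a world $w$ in $\M_\omega(\bar x\cup\bar y)$ is $\Gamma_\TT(w)$. So a sequent holds in $\M_\omega(\bar x\cup\bar y)$ iff neither half refutes it.

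\smallskip\noindent\emph{Step 2: Refutation is Borel.}
We regard $\bar x$ as a point of the Polish space of sequences of labellings of length $\omega$. By Lemma~\ref{lem:walk}.1, being a $j$-half is defined by countable quantification over conditions that each depend on finitely many coordinates. So the $j$-halves form a Borel set.

The worlds of $\M_\omega(\bar x)$ are $r$ and the quadruples $(x_l,u,v,i)$, which are indexed by a countable set of tuples $(l,u,v,i)$ that does not depend on $\bar x$. Fix such a tuple and a formula $\phi$ with least level $m$. Whether $\phi\in\Gamma_\TT(x_l,u,v,i)$ is determined by finitely many coordinates of $\TT$, by $x_l|_m$, and, if $v\neq *$, by the truth value of the closed condition $x_l^{-1}(v)\setminus[m]=u\setminus[m]$. So this is a Borel condition, as is $\phi\in\Gamma_\TT(r)$. Refuting a sequent is expressed from these conditions by quantification over tuples and formulae. Hence the set of triples $(\TT,\bar x,\sigma)$ such that $(\TT,\bar x)$ is a $j$-half refuting the sequent $\sigma$ is Borel.

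\smallskip\noindent\emph{Step 3: Tests for rules.}
For $j\in\{1,2\}$, let
\begin{align*}
U_j&=\{(\rho,\TT)\mid\rho\in\R,\text{ some $j$-half $(\TT,\bar x)$ refutes no premise of }\rho\},\\
Y_j&=\{(\rho,\TT)\mid\rho\in\R,\text{ some $j$-half $(\TT,\bar x)$ refutes the conclusion but no premise of }\rho\}.
\end{align*}
These sets are $\bS^1_1$, by Step~2 and because $\R$ is $\bS^1_1$. Moreover, $Y_j\cap U_{3-j}=\emptyset$. For otherwise, Step~1 would give a model in which all premises of a rule in $\R$ hold but its conclusion does not, contradicting soundness. By (D1), there are Borel sets $B_j$ with
\[
Y_j\subseteq B_j\qquad\text{and}\qquad B_j\cap U_{3-j}=\emptyset .
\]
Choose a countable $\zeta\ge1$ such that $B_1$ and $B_2$ are $\bS^0_\zeta$, and put $\eta=\zeta+1$. This choice does not involve any derivation.

\smallskip\noindent\emph{Step 4: The separator.}
Let $(\rho_\nu)_{\nu\le\lambda}$ derive $\Psi\Rightarrow\bot$. The sections $B_j^\nu=\{\TT\mid(\rho_\nu,\TT)\in B_j\}$ are $\bS^0_\zeta$. Put
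\[
S=\bigcup_{\nu\le\lambda}\Big(B_1^\nu\setminus\bigcup_{\kappa\le\nu}B_2^\kappa\Big).
\]
As $\lambda$ is countable, $S$ is a countable union of differences of $\bS^0_\zeta$ sets, hence $\bS^0_\eta$.

Suppose that $\Psi\subseteq\Gamma_\TT$ and that $T_j$ is ill-founded. By Lemma~\ref{lem:walk}, there is a $j$-half $(\TT,\bar x)$. It refutes $\Psi\Rightarrow\bot$, because $\Gamma_\TT(r)$ does. Let $\nu$ be least such that the half refutes the conclusion of $\rho_\nu$. For $\kappa\le\nu$, every premise of $\rho_\kappa$ is the conclusion of a rule before $\rho_\nu$, and so is not refuted. Thus $(\rho_\nu,\TT)\in Y_j$, and $(\rho_\kappa,\TT)\in U_j$ for all $\kappa\le\nu$. It follows that
\[
\TT\in B_j^\nu\qquad\text{and}\qquad\TT\notin B_{3-j}^\kappa\quad\text{for all }\kappa\le\nu .
\]
For $j=1$, this gives $\TT\in S$. For $j=2$, every $\nu'$ with $\TT\in B_1^{\nu'}$ satisfies $\nu'>\nu$, so that $\TT\in\bigcup_{\kappa\le\nu'}B_2^\kappa$. Hence $\TT\notin S$.
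\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sat} (Saturation Lemma)]
\emph{1.} The set $\{\chi\mid\Gamma\vdash\theta\to\chi\}$ includes $\Gamma\cup\{\theta\}$, and is closed under all axioms and rules thanks to prefixing. So the deduction theorem holds. Call a set consistent if it does not derive $\bot$. Then $\Gamma\cup\{\neg\phi\}$ is consistent.

We extend this set in $\omega$ steps, preserving consistency, and treating each formula and each rule (including axioms and instances of modus ponens) once. For a formula, we add it or its negation. For a rule $\Phi/\theta$, we add $\neg\chi$ for some $\chi\in\Phi$ if this can be done consistently. Otherwise, the current set derives all members of $\Phi$, hence $\theta$, and we add $\theta$. The union of the stages contains exactly one of each formula and its negation. For each rule, it omits a premise or contains the conclusion. So it is saturated.

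\emph{2.} The set $\Box^{-1}\Delta$ contains the axioms by necessitation, is closed under modus ponens by $(K)$, and is closed under the remaining rules by prefixing. Hence $\Box^{-1}\Delta\nvdash\phi$, and Claim~1 applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
\emph{Soundness:} Suppose that $C_\psi\phi$ fails at a world. Then there is a finite path to a world falsifying $\phi$ whose steps are made by $\psi$-agents. By universality, these agents have the same types as some $a_1,\dots,a_n\in\Sem{\psi}_\A$, so they satisfy $\hat a_1,\dots,\hat a_n$, respectively. Hence the premise $C_{\hat a_1}\cdots C_{\hat a_n}\phi$ fails.

\emph{Completeness:} Consider the model over $\A$ whose worlds are the saturated sets, in which atoms are interpreted by membership, and in which $\Delta\sim_a\Delta'$ iff $\Delta$ and $\Delta'$ contain the same formulae $C_\chi\theta$ with $a\in\Sem{\chi}_\A$. We show by induction on formulae that the theory of $\Delta$ is $\Delta$. Only the case of $C_\psi\phi$ needs an argument.

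If $C_\psi\phi\in\Delta$, then every world reachable from $\Delta$ via $\psi$-agents contains $C_\psi\phi$, and hence $\phi$ by $(T)$.

If $C_\psi\phi\notin\Delta$, then $\Delta$ omits some premise $C_{\hat a_1}\cdots C_{\hat a_n}\phi$ of the corresponding rule. Lemma~\ref{lem:sat}.2 gives saturated sets $\Delta=\Delta_0,\dots,\Delta_n$ with $C_{\hat a_l}^{-1}\Delta_{l-1}\subseteq\Delta_l$ and $\phi\notin\Delta_n$. It remains to see that $\Delta_{l-1}\sim_{a_l}\Delta_l$. If $a_l$ satisfies $\chi$, then $\hat a_l\to\chi$ holds throughout $\A$, and so is valid by universality. By $(4)$, $(5)$ and $(\mathit{AM})$, both $C_\chi\theta\to C_{\hat a_l}C_\chi\theta$ and $\neg C_\chi\theta\to C_{\hat a_l}\neg C_\chi\theta$ are theorems. So $\Delta_{l-1}$ and $\Delta_l$ agree on $C_\chi\theta$.

Strong completeness now follows from Lemma~\ref{lem:sat}.1. Moreover, $\Th$ is exactly the set of saturated sets. Closure under a single rule is an open condition, as is containing exactly one of $\phi,\neg\phi$. So $\Th$ is $G_\delta$.
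\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:E}]
Soundness is immediate from the semantics of $E_\psi$. For saturated sets, put $\Delta\,R_\psi\,\Delta'$ iff $E_\psi^{-1}\Delta\subseteq\Delta'$. This relation is reflexive by $(T)$, and symmetric by the axiom $\neg\phi\to E_\psi\neg E_\psi\phi$.

For $\Delta\ne\Delta'$, let $N(\Delta,\Delta')$ be the set of agent formulae $\chi$ for which $\Delta\,R_\chi\,\Delta'$ fails. This set contains $\bot$ by the axiom $(\bot)$, and is closed under passing to logically stronger formulae by $(\mathit{AM})$. It is also closed under disjunction: if $E_{\chi_1}\phi_1,E_{\chi_2}\phi_2\in\Delta$ and $\phi_1,\phi_2\notin\Delta'$, then $E_{\chi_1\lor\chi_2}(\phi_1\lor\phi_2)\in\Delta$ and $\phi_1\lor\phi_2\notin\Delta'$. So whenever $\Delta\neq\Delta'$ and $\Delta\,R_\psi\,\Delta'$, the set
\[
\{\psi\}\cup\{\neg\chi\mid\chi\in N(\Delta,\Delta')\}
\]
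is finitely satisfiable. By compactness, it is satisfied by an agent $a(\Delta,\psi,\Delta')$. By closure under disjoint unions, we can take all these agents to be distinct members of one agent model.

We form a model over this agent model whose worlds are the saturated sets, with atoms interpreted by membership. The relation of $a(\Delta,\psi,\Delta')$ has $\{\Delta,\Delta'\}$ as its only non-singleton class, and all other agents have the identity relation. If $a(\Delta,\psi,\Delta')$ satisfies $\chi$, then $\chi\notin N(\Delta,\Delta')$, that is, $\Delta\,R_\chi\,\Delta'$. Hence for each $\chi$, the relation that interprets $E_\chi$ is exactly $R_\chi$, and $C_\chi$ is interpreted by its transitive closure.

Again, the theory of $\Delta$ is $\Delta$, by induction on formulae. The case of $E_\psi\phi$ follows from Lemma~\ref{lem:sat}.2. If $C_\psi\phi\in\Delta$, then the theorem $C_\psi\phi\to E_\psi C_\psi\phi$ and $(T)$ put $\phi$ into all worlds reachable along $R_\psi$. If $C_\psi\phi\notin\Delta$, then $E_\psi^n\phi\notin\Delta$ for some $n$, and $n$ applications of Lemma~\ref{lem:sat}.2 give an $R_\psi$-path to a world omitting $\phi$. Strong completeness follows from Lemma~\ref{lem:sat}.1.
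\end{proof}

\end{document}
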